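\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amsthm, amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UDC}{\mathrm{UDC}}
\newcommand{\UIC}{\mathrm{UIC}}

\begin{document}
\sloppy

\title{On Unique Decoding from Many Random Reads:\\ The Rate-One Threshold for Insertions\\ and for Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A codeword of length $n$ is read several times through a channel that makes $\lfloor\tau n\rfloor$ uniformly random deletions, or through one that makes $\lfloor\tau n\rfloor$ uniformly random insertions. Decoding is unique if only one codeword could have produced all of the reads. For every fixed alphabet size $q$, we find the noise threshold for unique decoding at rates close to one. It is $1-1/q$ for deletions and $q-1$ for insertions.

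For fixed $\tau>0$ below the threshold and large $n$, there exist codes of rate $1-\eta$ that are uniquely decoded with high probability from $\mathrm{poly}(1/\eta)$ reads, a number that does not grow with $n$. With $\mathrm{poly}(n)$ reads, the code can contain almost every word. Polynomially many reads are necessary in both cases. Above the threshold, the rate stays bounded away from one even with $q^{bn}$ reads, for some $b>0$. Our codes below the threshold are not explicit, and we do not treat $\tau$ equal to the threshold.
\end{abstract}

\section{Introduction}

Someone who recovers data from a DNA archive may have no side information with which to choose between two plausible messages. With this in mind, Mazooji \cite{Mazooji} studied the probability that, after $t$ random insertions or $t$ random deletions, exactly one codeword can explain the received word. A decoder that answers only in this event is never wrong. In information theory this is called zero-undetected-error decoding \cite{CN}. The general bounds of \cite{Mazooji} are tight for codes with two codewords, and they concern a single read. An archive, however, should have a rate close to one, and it can be read many times. We ask how much noise such a code can tolerate if the reader insists on certainty, and how many reads this takes.

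Three lines of work come close to this question. Levenshtein's reconstruction problem \cite{Lev01}, \cite{Sala}, \cite{GY} asks for certainty from every large enough set of distinct reads. This is expensive when $t$ is linear in $n$. For example, Hamai \cite{Hamai} recently proved that every long binary code of positive rate has two codewords with a common subsequence of length at least $(2-\sqrt2)n$. Beyond an insertion fraction of $\sqrt2-1$, these two codewords share exponentially many possible reads.

Trace reconstruction \cite{Batu} and its coded version \cite{CGMR} use random reads but give up certainty. Brakensiek, Li and Spang \cite{BLS} obtain binary codes of rate $1-\eta$ with $\exp(O(\log^{1/3}(1/\eta)))$ reads, for any fixed deletion probability below one. Their guarantee allows other codewords to be consistent with every read.

Mazooji and Shomorony \cite{MS} combine random reads with certainty, for uncoded words and deletions. They show that words with a repeat of linear length need exponentially many reads, and they find the exponent for words with a fixed number of runs. To our knowledge, it was not known whether coding could remove this cost at high noise and rates close to one.

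We settle this question, apart from one boundary value. Fix $q\ge2$, let $t=\lfloor\tau n\rfloor$ for a fixed $\tau>0$, and put
\begin{equation}\label{eq:threshold}
\tau^*=\begin{cases}1-1/q&\text{for deletions,}\\ q-1&\text{for insertions.}\end{cases}
\end{equation}
If $\tau<\tau^*$, the number of reads needed for unique decoding at rate $1-\eta$ is $(1/\eta)^{\Theta(1)}$, for small $\eta$ and large $n$. If $\tau>\tau^*$, rates close to one need exponentially many reads. The impossibility is a short counting argument. Our main contribution is the proof that this count is the only obstruction.

The values in \eqref{eq:threshold} are also those at which the rate of list decoding from one adversarial read falls to zero \cite{GHS} (see \cite{CDR} for the binary insertion capacity in that model). Thus, wherever list decoding allows any positive rate, a bounded number of random reads gives certainty at a rate as close to one as we like.

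Section II fixes the notation. Section III treats noise below the threshold, and Section IV treats noise above it. There we also find the best binary rate with polynomially many reads, to first order, as the deletion fraction tends to one. Section V collects observations and open questions, and Section VI concludes. The main proof is in the appendix.

\section{Preliminaries}

Let $\F_q=\{0,\dots,q-1\}$. A code is a set $C\subseteq\F_q^n$. Its size is $M$ and its rate is $n^{-1}\log_qM$. Two words of length $n$ whose longest common subsequence has length $l$ are at Levenshtein distance $d_L=2(n-l)$. We write $H$ for the binary entropy function in bits.

A word of length $n$ has $\sum_{i\le t}\binom{n+t}{i}(q-1)^i$ supersequences of length $n+t$ \cite{CS}. Equivalently, a uniformly random word of length $n_2$ contains any fixed word of length $n_1$ as a subsequence with probability
\begin{equation}\label{eq:ball}
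\Pr[\mathrm{Bin}(n_2,1/q)\ge n_1].
\end{equation}

We use two channels from \cite{Mazooji}. The \textit{uniform $t$-deletion channel} $\UDC_t$ removes a uniformly chosen symbol, $t$ times in succession. The \textit{uniform $t$-insertion channel} $\UIC_t$ places a uniform symbol in a uniformly chosen gap, $t$ times in succession. Throughout, $K$ is one of these channels and $t=\lfloor\tau n\rfloor$, with $\tau<1$ for deletions. Constants may depend on $q$, $\tau$ and the type of channel.

A \textit{read} is an output of the channel. A word $c'$ is \textit{consistent} with a read $y$ if $y$ is a subsequence of $c'$ (for deletions) or $c'$ is a subsequence of $y$ (for insertions). Let $f_{K,T}(c,C)$ be the probability that $c$ is the only codeword consistent with $T$ independent reads of $c$. The two measures of \cite{Mazooji} extend to
\begin{align*}
W_{K,T}(C)&=\min_{c\in C}f_{K,T}(c,C),\\
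U_{K,T}(C)&=\frac1M\sum_{c\in C}f_{K,T}(c,C).
\end{align*}

We compare $K$ with a \textit{memoryless channel} of parameter $\tau'$. For deletions, this channel deletes each symbol independently with probability $\tau'$. For insertions, it writes its output one symbol at a time. With probability $\tau'/(1+\tau')$ it writes a uniform symbol, and otherwise it writes the next input symbol. It halts when input symbol $n+1$ is called for.

\begin{lemma}\label{lem:couple}
Let $\tau'\ne\tau$. There is $b>0$ such that, for large $n$, a read from $K$ and a read from the memoryless channel can be coupled as follows. Except with probability $e^{-bn}$, every word consistent with the read of smaller parameter is also consistent with the other read.
\end{lemma}

\begin{IEEEproof}
Conditioned on making $t'$ errors, the memoryless channel is $\UDC_{t'}$ or $\UIC_{t'}$. Indeed, in each of these channels the deleted input positions, or the inserted output positions, form a uniform $t'$-subset, and inserted symbols are independent and uniform. So we may draw $t'$ first and take both reads from one sequence of random errors. Further errors preserve consistency. By the Chernoff bound, $t'-t$ has the sign of $\tau'-\tau$ except with exponentially small probability.
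\end{IEEEproof}

\section{Bounds Below the Threshold}

\subsection{A Bounded Number of Reads}

Our main theorem says that, once a small set of words is removed, distant words almost never explain each other's reads. It holds for every such pair, however closely one word is tailored to the other.

\begin{theorem}\label{thm:pair}
Let $\tau<\tau^*$. There is a constant $a$ such that, for every $\delta\in(0,1/2]$ and all sufficiently large $n$, some set $\mathcal H\subseteq\F_q^n$ with
\[|\mathcal H|\ge(1-e^{-\delta^an})q^n\]
has the following property. If $c,c'\in\mathcal H$ and $d_L(c,c')\ge2\delta n$, then $c'$ is consistent with one read of $c$ with probability at most $e^{-\delta^an}$.
\end{theorem}

The proof is in the appendix. Testing consistency means greedily embedding one word in another, and we view this as a random walk. For unrelated words the walk runs out of room when $\tau<\tau^*$. Correlations between the words can hold it back, but only at a few places at a time. We therefore run many independent walks and follow the leaders at geometrically spaced ranks. If the leaders are spread out, most of them are not held back. If they are bunched, some of them meet a stretch without channel errors and break through. A potential function combines the two cases.

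\begin{theorem}\label{thm:rate}
Let $\tau<\tau^*$. There is a constant $a'$ such that, for every $\eta\in(0,1/2]$ and all sufficiently large $n$, there is a code $C\subseteq\F_q^n$ of rate at least $1-\eta$ with
\[W_{K,T}(C)\ge1-e^{-n}\quad\text{for all }T\ge\eta^{-a'}.\]
\end{theorem}

\begin{IEEEproof}
Take $\delta=(\eta/10)^2$. Since $H(\delta)\le2\sqrt\delta$, the number of words at distance less than $2\delta n$ from a given word is at most
\[\binom{n}{\lfloor\delta n\rfloor}^2q^{\delta n}\le q^{(2H(\delta)+\delta)n}\le q^{\eta n/2}.\]
The usual greedy choice \cite{Lev66}, made inside $\mathcal H$, gives a code with minimum distance at least $2\delta n$ and rate at least $1-\eta$. By Theorem \ref{thm:pair} and a union bound,
\[1-f_{K,T}(c,C)\le q^ne^{-T\delta^an}.\]
This is at most $e^{-n}$ when $T\ge(1+\ln q)\delta^{-a}$.
\end{IEEEproof}

The last step applies to every code inside $\mathcal H$ with minimum distance at least $2\delta n$. No further structure is needed.

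\subsection{Codes That Contain Almost Every Word}

The same method also handles pairs of words at any positive distance. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:all}
Let $\tau<\tau^*$. There is a constant $a$ such that, for large $n$, some set $\mathcal H\subseteq\F_q^n$ with $|\mathcal H|\ge(1-1/n)q^n$ has the following property. Let $c\ne c'$ be words of length $n$, with $c'\in\mathcal H$ in the case of deletions and $c\in\mathcal H$ in the case of insertions. Then $c'$ is inconsistent with one read of $c$ with probability at least $n^{-a}$.
\end{lemma}

\begin{theorem}\label{thm:all}
Let $\tau<\tau^*$. For large $n$ there is a code $C$ with $M\ge(1-1/n)q^n$ and $W_{K,T}(C)\ge1-e^{-n}$, where $T=n^{O(1)}$. For insertions, every $c\in C$ even satisfies $f_{K,T}(c,\F_q^n)\ge1-e^{-n}$.
\end{theorem}

\begin{IEEEproof}
Take $C=\mathcal H$ from Lemma \ref{lem:all} and $T=\lceil(1+\ln q)n^{a+1}\rceil$. Then $q^n(1-n^{-a})^T\le e^{-n}$.
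\end{IEEEproof}

For insertions with $\tau<q-1$, then, no coding is needed. Polynomially many reads single out almost every word from among all words of its length.

\subsection{How Many Reads Are Necessary}

Put $\lambda=1-\tau$ for deletions and $\lambda=q/(q+\tau)$ for insertions, and let $\omega=\log_q(1/\lambda)$. Long runs are hard to certify, as was observed for deletions in \cite{MS}. We turn this into a bound for all codes.

\begin{theorem}\label{thm:reads}
Let $\tau>0$ and $\alpha>1/\omega$. There is $b>0$ such that, for large $n$, every code $C\subseteq\F_q^n$ and every $T\ge1$ satisfy
\[U_{K,T}(C)\le\frac{3nq^n}{M}\exp(-bnT^{-\alpha})+Te^{-bn}.\]
\end{theorem}

Suppose that $U_{K,T}(C)$ stays bounded away from zero as $n$ grows. Then rate $1-\eta$ requires $T\ge\eta^{-\omega+o(1)}$ as $\eta\to0$, and $M\ge q^n/2$ requires $T\ge n^{\omega-o(1)}$. So Theorems \ref{thm:rate} and \ref{thm:all} are optimal up to the values of their exponents.

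\begin{IEEEproof}
Choose $\tau'<\tau$ so that the corresponding $\lambda'$ and $\omega'$ satisfy $\alpha>1/\omega'$. By Lemma \ref{lem:couple}, it suffices to bound the average probability $U'$ of unique decoding for the memoryless channel.

Let $\ell\ge2$ be least with $T\lambda'^\ell\le1/2$. Call a run \textit{long} if its length is at least $\ell$, and let $s(x)$ be the number of long runs of $x$. Group the possible lengths into pairs $\{\ell,\ell+1\},\{\ell+2,\ell+3\},\dots$. The \textit{class} of $x$ consists of the $2^{s(x)}$ words obtained by varying the length of each long run within its pair. Words in the class of a codeword have lengths in $[n/2,3n/2]$.

For deletions, call a long run \textit{ambiguous} if every read loses one of its symbols. For insertions, call it ambiguous if every read has a copy of its symbol inserted in a gap just before one of its symbols. Different runs are ambiguous independently, each with probability at least $1-T\lambda'^\ell\ge1/2$. Changing the lengths of ambiguous runs by one preserves consistency with all reads.

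By thinning, we can arrange that the ambiguous runs include a uniformly random subset $S$ of the long runs. Given $S$, the class splits into subcubes, in each of which only the runs in $S$ vary. A uniquely decoded codeword must be the only codeword in its subcube. Give each word $x$ the weight $q^{-|x|}$. One word carries at most a fraction $(q/(q+1))^{|S|}$ of the weight of its subcube. Averaging over $S$ and summing over classes gives
\[\frac{MU'}{q^n}\le\sum_{n/2\le|x|\le3n/2}q^{-|x|}\Big(1-\frac1{2q+2}\Big)^{s(x)}.\]
Cut $x$ into pieces of length $\ell+1$. Each piece that consists of a one followed by $\ell$ zeros begins a different long run. Hence the sum is at most
\[2n\Big(1-\frac{q^{-\ell-1}}{2q+2}\Big)^{\lfloor n/(2\ell+2)\rfloor}.\]
The claim follows because $\ell q^\ell=O(T^\alpha)$.
\end{IEEEproof}

\section{Bounds Above the Threshold}

We now show that the threshold in Theorems \ref{thm:rate} and \ref{thm:all} cannot be raised.

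\begin{theorem}\label{thm:converse}
Every code $C\subseteq\F_q^n$ satisfies
\[M\,U_{K,T}(C)\le1+Tq^nP_n,\]
where $P_n=\Pr[\mathrm{Bin}(n,1/q)<n-t]$ for deletions and $P_n=\Pr[\mathrm{Bin}(n+t,1/q)<n]$ for insertions.

Consequently, for $\tau>\tau^*$ there is $b>0$ such that, for large $n$, if $M\ge q^{(1-b)n}$ and $T\le q^{bn}$, then $U_{K,T}(C)\le2q^{-bn}$.
\end{theorem}

\begin{IEEEproof}
For deletions, \eqref{eq:ball} shows that each read rules out exactly $q^nP_n$ words. Unique decoding is therefore impossible unless $M-1\le Tq^nP_n$.

For insertions, fix $c'\in C$. For $c\ne c'$, the probability $f_{K,T}(c,C)$ is at most $T$ times the probability that one read of $c$ rules out $c'$. A read of a uniform word is uniform. So by \eqref{eq:ball}, these last probabilities sum to $q^nP_n$ over all $c\in\F_q^n$.

If $\tau>\tau^*$, Hoeffding's inequality gives $P_n\le q^{-3bn}$ for some $b\in(0,1/2]$, and the second statement follows.
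\end{IEEEproof}

For binary deletions with $\tau>1/2$, we have $2^nP_n\le2^{nH(\tau)}$. Thus subexponentially many reads allow a rate of at most $H(\tau)$. The next theorem attains this bound up to a factor that tends to one as $\tau\to1$.

\begin{theorem}\label{thm:high}
Let $q=2$, $K=\UDC_t$, $1/2<\tau<1$, and $R<H\big(\frac{1-\tau}{2-\tau}\big)$. For large $n$ there is a code of rate at least $R$ with $W_{K,T}(C)\ge1-e^{-n}$, where $T=n^{O(1)}$. The exponent depends on $\tau$ and $R$.
\end{theorem}

\begin{IEEEproof}
Choose $\tau'>\tau$, $\mu>0$ and an even integer $P$ with
\[\mu<(1-\tau')(1-\mu),\qquad H(\mu)P/(P+2)>R.\]
Codewords consist of blocks of length $L=\Theta(\log n)$. Odd blocks have at most $\mu L$ ones, and even blocks have at most $\mu L$ zeros. A \textit{marker} is an all-zero block followed by an all-one block. Markers alternate with \textit{data segments} of $P$ freely chosen blocks. The word begins and ends with a marker, and its last block is padded with ones to reach length $n$. The rate exceeds $R$ for large $n$.

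Pass $c$ through the memoryless channel. If $L/\log n$ is large enough, then with probability at least $1/2$ every block keeps more than $\mu L$ copies of its majority symbol. Assume this, and embed the read greedily in a codeword $c'\ne c$. For $s\in\{0,2\}$, say that the embedding has \textit{lead $s$} after block $i$ of $c$ if it has failed or has used up the first $i+s-1$ blocks of $c'$. A lead persists, since block $i+s$ of $c'$, if present, has at most $\mu L$ copies of the majority symbol of block $i+1$ of $c$. Lead $0$ holds after the first block. Lead $2$ after the last block means failure.

Take a data segment in which $c$ and $c'$ differ. Suppose that it and its two neighboring blocks suffer no deletions. This has probability $n^{-O(1)}$, and it only helps the preceding assumption. By lead $0$, the all-one block uses up the corresponding marker of $c'$. The data segment then needs at least one symbol beyond the data segment of $c'$. So the next all-zero block does not fit in the next marker of $c'$, and we get lead $2$.

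Hence a read rules out $c'$ with probability $n^{-O(1)}$. By Lemma \ref{lem:couple} this also holds for $K$, and we finish as in Theorem \ref{thm:all}.
\end{IEEEproof}

\section{Observations}

Minimum distance alone cannot give Theorem \ref{thm:pair}. Consider binary deletions with $\tau>1/3$. A read of a uniform word is uniform, and its greedy embedding in $0101\ldots$ uses $3/2$ positions per symbol on average. Since $\frac32(1-\tau)<1$, the alternating word of length $n$ is consistent with the read except with exponentially small probability. Hence, for $1/3<\tau<1/2$, almost every uncoded word needs exponentially many reads. Yet by Theorem \ref{thm:all}, polynomially many suffice once at most a fraction $1/n$ of all words is forbidden.

Our upper and lower bounds on the number of reads have different exponents. Is the true number $\eta^{-\omega+o(1)}$ for every $\tau<\tau^*$? This would mean that long runs are the hardest patterns to certify.

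We also leave open the case $\tau=\tau^*$, the exact best rate for $\tau>\tau^*$, and the construction of explicit codes of rate near one for which uniqueness can be checked efficiently.

\section{Conclusion}

We located the threshold for unique decoding at rates close to one from many random reads, for both deletions and insertions and over every fixed alphabet. Below it, the number of reads is polynomial in the inverse of the gap to rate one. Above it, the number is exponential in the block length. For deletions, no such threshold exists when a small probability of a wrong answer is allowed \cite{BLS}, so it is a cost of certainty itself.

\section{Appendix}

We prove Theorem \ref{thm:pair} and Lemma \ref{lem:all}. Fix $\tau'\in(\tau,\tau^*)$. By Lemma \ref{lem:couple}, it suffices to prove both for the memoryless channel with parameter $\tau'$. The extra term $e^{-bn}$ is absorbed by enlarging $a$.

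\subsection{Consistency as a Walk}

Let $g=g_1\ldots g_n$ be a word, the \textit{guest}, and let $h=h_1h_2\ldots$ be an infinite word, the \textit{host}. A \textit{position} is an integer $j\ge0$, which counts the host symbols used so far. A \textit{walk} reads the guest symbols in order. On reading $\sigma$ at position $j$, it draws an independent \textit{patience} $\xi\in\{0,1,\dots,\infty\}$ and moves to
\[\min\big\{j+\xi,\ \min\{j'>j:h_{j'}=\sigma\}\big\}.\]
The new position is nondecreasing in both $j$ and $\xi$. We refer to this as \textit{monotonicity}. Let $J_i$ be the position after $i$ symbols, with $J_0=0$.

For deletions, let $g=c$ and let $h$ begin with $c'$. Take $\xi=0$ with probability $\tau'$ and $\xi=\infty$ otherwise. The walk is then the greedy embedding of the read in $h$.

For insertions, let $g=c'$ and let $h$ begin with $c$. Search greedily for the symbols of $g$ in the read as it is written. While we search for $\sigma$, the number $\xi$ of host symbols written before the next inserted $\sigma$ satisfies $\Pr[\xi\ge i]=(q/(q+\tau'))^i$. The channel is memoryless, so the search follows the walk with this patience.

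In both cases, $c'$ is consistent with the read exactly when $J_n\le n$.

A walk never inspects a host symbol beyond its new position. So for a uniformly random host and any guest, its increments are independent and identically distributed, with mean
\[v=\sum_{i\ge1}\Pr[\xi\ge i](1-1/q)^{i-1}.\]
This is $q(1-\tau')$ for deletions and $q/(1+\tau')$ for insertions. Thus $\tau'<\tau^*$ says exactly that $v>1$.

Choose an integer $Z\ge2$ and $\varepsilon\in(0,1/2]$ so that $v\ge1+2\varepsilon$ even when $\xi$ is replaced by $\min\{\xi,Z\}$. We make this replacement from now on. By monotonicity, it can only increase $\Pr[J_n\le n]$. Put $p=\Pr[\xi\ge2]>0$.

The \textit{clean walk} is the deterministic walk with $\xi=2$ throughout. It advances by one if the next host symbol matches the guest symbol, and by two otherwise. Its \textit{excess} is its number of mismatches. A walk whose patiences are all at least $2$ stays at or beyond the clean walk.

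\subsection{Regular Tuples}

Put $\beta=\varepsilon^2/Z^2$. Choose $\theta\in(0,\varepsilon/2]$ so small that, for all $w$,
\begin{equation}\label{eq:theta}
\sum_{i\le\theta w}\binom wi q^i\le e^{\beta w/4}.
\end{equation}
Define the constants
\begin{gather*}
\Lambda=1+\lceil(\ln q)/\beta\rceil,\quad \ell_0=\lceil30/\theta\rceil,\quad \ell_1=2\ell_0+1,\\
k_0=\Lambda(3+64\ell_1/\theta),\quad k=\lceil k_0+(8k_0\ell_1+4)/\theta\rceil,
\end{gather*}
and $m=2k+2$. Let $B$ be an integer that is sufficiently large in terms of these constants, and put
\begin{gather*}
w=\lceil2\beta^{-1}(12m+2\Lambda+1)\ln B\rceil,\quad G=\theta w,\\
p_0=p^{\ell_1w}/2,\quad A=\lceil4B^2/p_0\rceil,\quad N=A^{k+1}.
\end{gather*}
Note that $w=O(\log B)$, and that $1/p_0$ and $N$ are $B^{O(1)}$.

A word $u$ is \textit{slow at $j$} if a walk that reads $u$ from position $j$ advances by less than $(1+\varepsilon)|u|$ with probability greater than $e^{-\beta|u|}$. A word $u$ of length $w$ is \textit{tight at $j$} if the clean walk that reads it from $j$ has excess less than $G$. Both properties depend only on the host symbols in $(j,j+2|u|]$.

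Given a tuple $(j_1,\dots,j_m)$ of positions, let $\mathcal R=\bigcup_s[j_s,j_s+B^2]$. The tuple is \textit{regular} if the following hold.
\begin{enumerate}
\item[R1.] No word $u$ with $w\le|u|\le\ell_1w$ is slow at $\Lambda$ positions of $\mathcal R$ whose pairwise distances are at least $2\ell_1w$.
\item[R2.] No word of length $w$ is tight at some $j\in\mathcal R$ and slow at some $j'\in\mathcal R$ with $|j-j'|\ge2w$.
\item[R3.] If a word of length $w$ is tight at two positions of $\mathcal R$, then the two clean walks end at the same position.
\end{enumerate}
Regularity does not involve the guest. It depends only on the host symbols in $\bigcup_s(j_s,j_s+2B^2]$, which we call the \textit{support} of the tuple. Condition R3 is a self-matching condition of the kind used for synchronization strings \cite{HS}.

\begin{lemma}\label{lem:regular}
For a uniformly random host, each fixed tuple is irregular with probability at most $B^{-12m}$.
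\end{lemma}

\begin{IEEEproof}
Fix $u$ and $j$. Over both the host and the patiences, Hoeffding's inequality bounds the probability of advancing by less than $(1+\varepsilon)|u|$ by $e^{-2\beta|u|}$. By Markov's inequality, $u$ is slow at $j$ with probability at most $e^{-\beta|u|}$.

For R1, fix the length $l=|u|$ and the $\Lambda$ positions. The relevant host intervals are disjoint. So a violation has probability at most $q^le^{-\beta l\Lambda}\le e^{-\beta w}$.

For R2, fix $j$, $j'$ and the host symbols in $(j,j+2w]$. A word that is tight at $j$ is determined by the places and values of its mismatches. By \eqref{eq:theta}, there are at most $e^{\beta w/4}$ such words. So a violation has probability at most $e^{-3\beta w/4}$.

For R3, fix the two positions and the two sets of mismatches, which determine both paths. There are at most $e^{\beta w/2}$ pairs of sets. If the endpoints differ, one path stays strictly ahead of the other. At least $w/2$ guest symbols are matched by both paths. Each of them forces a new host symbol on the leading path to equal an earlier host symbol. So a violation has probability at most $e^{\beta w/2}q^{-w/2}\le e^{-\beta w/2}$.

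The total is at most
\[(\ell_1w|\mathcal R|^\Lambda+2|\mathcal R|^2)e^{-\beta w/2}\le B^{2\Lambda+1}e^{-\beta w/2},\]
which is at most $B^{-12m}$.
\end{IEEEproof}

\subsection{The Gain of One Walk}

Let $L(i,j)$ be the length of a longest common subsequence of $g_1\ldots g_i$ and $h_1\ldots h_j$. The \textit{score} of position $j$ after $i$ guest symbols is
\[S_i(j)=j-i-\tfrac{\varepsilon}{2}\big(i-L(i,j)\big).\]
It is at most $j-i$ and is increasing in $j$, with $S_i(j+1)-S_i(j)\le2$. A \textit{gain} is a change in score. When $l$ guest symbols are read, the following facts are immediate.
\begin{itemize}
\item An advance between $0$ and $Zl$ gains between $-2l$ and $2Zl$.
\item An advance of at least $(1+\varepsilon)l$ gains at least $\varepsilon l/2$. This is at least $G$ if $l\ge w$.
\item A clean walk gains at least half of its excess, because each match extends a common subsequence.
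\end{itemize}

Cut the first $n'=w\lfloor n/w\rfloor$ guest symbols into \textit{blocks} of length $w$. Suppose that some of the blocks have been read, and that positions $Q_0,\dots,Q_{k+1}$ are given. The next \textit{step} consists of the next $\ell$ blocks, where $\ell$ is least such that the clean walk from every $Q_r$ has excess at least $G$ on these blocks. If this does not happen within $B$ blocks, or before the blocks run out, the step stops at the earlier of these two points and is called \textit{cut}. Let $F(j)$ be the expected gain over the step of a walk that starts at $j$.

\begin{lemma}\label{lem:step}
Consider a regular tuple whose entries include $Q_0,\dots,Q_{k+1}$.
\begin{enumerate}
\item[(a)] Every entry $j$ has $F(j)\ge-2\ell_1w$.
\item[(b)] Outside at most $\Lambda$ intervals of length $4\ell_1w$, every entry $j$ has $F(j)\ge G/2$.
\item[(c)] For each $r$, with probability at least $p_0$, a walk from $Q_r$ either gains at least $G/2$ or ends at or beyond the clean walk from $Q_r$. If all $Q_r$ are equal, the second alternative alone has probability at least $p_0$.
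\end{enumerate}
\end{lemma}

\begin{IEEEproof}
First let $\ell\le\ell_1$, and let $u$ be the word read in the step. Part (a) holds for every outcome. For (b), take a maximal set of entries at which $u$ is slow and whose pairwise distances are at least $2\ell_1w$. By R1 it has fewer than $\Lambda$ members. Intervals centered at them cover all entries at which $u$ is slow. From any other entry, the gain is at least $G$ except with probability $e^{-\beta w}$, so $F(j)\ge G/2$. For (c), ask that all patiences be at least $2$.

Now let $\ell>\ell_1$. The clean walk from some $Q_r$ has excess less than $G$ after $\ell-1$ blocks. Let $y_s$ be its position after $s$ blocks. For $s\le\ell-2$, block $s+1$ is tight at $y_s$.

We compare walks with a deterministic path $z$. It may start after any number of blocks and runs until $\ell-1$ blocks have been read. Call $z_s$ \textit{far} if $|z_s-y_s|\ge2w$, and put
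\[z_{s+1}=\begin{cases}z_s+\lceil(1+\varepsilon)w\rceil&\text{if $z_s$ is far,}\\ z_s&\text{otherwise.}\end{cases}\]
Every position used below lies at most $2Bw$ beyond an entry of the tuple, and hence in $\mathcal R$. By R2, block $s+1$ is not slow at a far $z_s$. So by monotonicity, a walk that starts at or beyond $z$ stays at or beyond it, except with probability $Be^{-\beta w}$.

A far move gains at least $G$ and raises $z_s-y_s$ by an amount in $[0,w]$. Any other move lowers $z_s-y_s$ by less than $2w$. Hence, from the first time that $z$ is not far, we always have
\begin{equation}\label{eq:track}
-4w<z_s-y_s<2w.
\end{equation}
The score along $y$ never decreases, so $z$ loses at most $12w$ in score from that time on. The last block loses at most $2w$. Therefore, except with probability $Be^{-\beta w}$, the final score of the walk exceeds the initial score of $z$ by at least
\begin{equation}\label{eq:gain}
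G\cdot(\text{number of initial far moves})-14w.
\end{equation}

The exceptional event lowers the resulting bounds on $F(j)$ by less than $1$, since no gain is below $-2Bw$. This proves (a). If $|j-y_0|\ge2\ell_1w$, the first $\ell_1$ moves from $j$ are far. Since $\ell_1G\ge60w$, this proves (b).

For (c), follow the clean walk from $Q_r$ for $\ell_0$ blocks, and ask that all patiences in these blocks be at least $2$. If none of these blocks is tight along this clean walk, it gains at least $\ell_0G/2\ge15w$. Starting $z$ at its endpoint, \eqref{eq:gain} shows that the total gain is at least $w$ with conditional probability at least $1/2$.

Otherwise, R3 shows that the clean walk from $Q_r$ has merged with $y$. This is the case whenever all $Q_r$ are equal. Start $z$ at $y_{\ell_0}$, and put $s=\ell-1-\ell_0>\ell_0$. By \eqref{eq:track}, with conditional probability at least $1/2$, the walk after $s$ blocks is at or beyond $\min\{z_s,y_s\}>y_s-4w$.

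Consider the clean walk from $\min\{z_s,y_s\}$ over the next $\ell_0$ blocks. If none were tight along it, its excess would be at least $30w$. It would then overtake $y$, contrary to monotonicity. So one block is tight, and by R3 this clean walk merges with $y$. If all patiences in the last $\ell_0+1$ blocks are at least $2$, our walk therefore ends at or beyond $y_\ell$. The events that we have asked for together have probability at least $p^{\ell_1w}/2=p_0$.
\end{IEEEproof}

\subsection{A Potential for Many Walks}

Run $N$ independent walks with the same guest and host. At any time, list their positions as $x_1\ge\dots\ge x_N$. Then $x_\rho$ is nondecreasing in time for each \textit{rank} $\rho$. Each step is defined from the values $Q_r=x_{A^r}$, $0\le r\le k+1$, at its start. After $i$ guest symbols, put
\[\Phi=\sum_{r=1}^k\Phi_r,\qquad\Phi_r=A^{-r}\sum_{\rho\le A^r}S_i(x_\rho).\]
In one step, the score at each rank changes by an amount in $[-2Bw,2ZBw]$.

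For $1\le r\le k$, draw a rank $\rho_r$ uniformly from $(A^{r-1},A^r]$, independently of everything else. The \textit{sampled tuple} is
\[(Q_0,\dots,Q_{k+1},x_{\rho_1},\dots,x_{\rho_k}).\]
Given the positions at the start of a step, let $\varphi$ be the probability, over the ranks, that this tuple is irregular.

\begin{lemma}\label{lem:drift}
Given the past, the expected change of $\Phi$ in a step is at least $-B^2\varphi$ if the step is not cut. It is at least $-B^2\varphi-3k\ell_1w$ if the step is cut.
\end{lemma}

\begin{IEEEproof}
The claim is trivial if $\varphi=1$. So assume that some sampled tuple is regular, which makes Lemma \ref{lem:step}(c) available.

The $A^r$ walks that lead after the step have a total score at least that of the $A^r$ walks that led before it. So $\E[\Delta\Phi_r]$ is at least the average of $F(x_\rho)$ over $\rho\le A^r$. Omitting the first $A^{r-1}$ ranks changes this average by at most $4ZBw/A\le1$. Hence
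\begin{equation}\label{eq:wide}
\E[\Delta\Phi_r]\ge\E_{\rho_r}[F(x_{\rho_r})]-1.
\end{equation}
For a cut step, the claim follows from \eqref{eq:wide}. We use Lemma \ref{lem:step}(a) for regular tuples and $F\ge-2Bw$ for the others.

Suppose that the step is not cut. Call $r$ \textit{narrow} if $Q_{r-1}-Q_{r+1}\le G/8$, and \textit{wide} otherwise.

Let $r$ be narrow. Both alternatives in Lemma \ref{lem:step}(c) now give a gain of at least $G/2$. By monotonicity, each of the leading $A^{r+1}$ walks independently has probability at least $p_0$ of ending with a score at least $G/2$ above the initial score of $Q_{r+1}$. Since $A^{r+1}p_0\ge4B^2A^r$, Chebyshev's inequality shows that at least $A^r$ of them do so, except with probability $B^{-2}$. The ranks in $(A^{r-1},A^r]$ began with scores at most $G/4$ above that of $Q_{r+1}$. Therefore
\begin{equation}\label{eq:narrow}
\E[\Delta\Phi_r]\ge\frac G4-\Big(\frac1{B^2}+\frac1A\Big)(2Bw+G)\ge\frac G4-1.
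\end{equation}

By \eqref{eq:wide} and \eqref{eq:narrow}, we have $\E[\Delta\Phi]\ge\E_\rho[Y]-k$, where
\[Y=\sum_{r\text{ narrow}}G/4+\sum_{r\text{ wide}}F(x_{\rho_r}).\]
Fix a regular sampled tuple, and let $I$ be one of the intervals in Lemma \ref{lem:step}(b). Suppose that $x_{\rho_r}\in I$ for wide indices $r_1<\dots<r_s$. We always have $Q_r\le x_{\rho_r}\le Q_{r-1}$. So $[Q_{r+1},Q_{r-1}]\subseteq I$ for $r=r_2,\dots,r_{s-2}$. The lengths of these intervals sum to at most twice the length of $I$. Thus $(s-3)G/8\le8\ell_1w$, that is, $s\le3+64\ell_1/\theta$.

It follows that at most $k_0$ wide indices have $F(x_{\rho_r})<G/2$. By Lemma \ref{lem:step}(a) and the choice of $k$,
\[Y\ge(k-k_0)G/4-2k_0\ell_1w\ge w.\]
For an irregular tuple, $Y\ge-2kBw$. Hence
\[\E[\Delta\Phi]\ge w-k-(w+2kBw)\varphi\ge-B^2\varphi.\]
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:pair}}

Take $B$ to be the larger of $\lceil10\ell_1/(\varepsilon\delta)\rceil$ and a sufficiently large constant. Put $s=\lceil n/B^{10}\rceil$. A \textit{chain} is a sequence of $s$ tuples with entries in $[0,Zn]$ that is nondecreasing in each coordinate and has pairwise disjoint supports. Call the host \textit{typical} if no chain consists entirely of irregular tuples.

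There are at most $\binom{Zn+s}{s}^m\le B^{11ms}$ chains. By Lemma \ref{lem:regular} and independence, a random host fails to be typical with probability at most $B^{-ms}\le\exp(-n/B^{10})$. Let $\mathcal H$ be the set of length $n$ prefixes of typical hosts. It has the required size when $a$ is large enough.

Fix a typical host and a guest with $L(n,n)\le(1-\delta)n$. Run $N$ walks from position $0$ through all blocks. Initially $\Phi=0$.

We first bound the sum of $\varphi$ over all steps. Divide the guest into \textit{epochs} of $B$ symbols. A complete epoch is \textit{stalled} if some walk has patience zero throughout it. Epochs are stalled independently, each with probability at most $N(1-p)^B\le B^{-10}$. By the Chernoff bound, at most $n/B^6$ epochs are stalled, except with probability $2^{-n/B^6}$. Assume that this holds. In a complete epoch that is not stalled, every walk advances, and so every $x_\rho$ advances.

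Fix the ranks $\rho_1,\dots,\rho_k$. Call a step irregular if its sampled tuple is irregular. The \textit{clock} of a step is the number of epochs, not counting stalled ones, that are complete when it starts. Let $V$ be the number of clock values taken by irregular steps, and select one irregular step for each of them.

If two clocks differ by $D$, then every coordinate of the two tuples differs by at least $D-1$. So a given coordinate lies in a given open interval of length $4B^2$ for at most $4B^2+1$ selected steps. Hence each selected support meets at most $m^2(4B^2+1)\le B^3$ selected supports, itself included. We can greedily keep at least $V/B^3$ of them that are pairwise disjoint. Their tuples, in order of time, are nondecreasing. Since the host is typical, $V/B^3\le s-1\le n/B^{10}$.

The steps with a given clock start within a run of stalled epochs or in the one epoch that follows it. At most $B$ steps start in any epoch. So the number of irregular steps is at most $B(V+n/B^6)\le n/B^4$. This holds for every choice of ranks, and the ranks do not affect the walks. Averaging over them gives
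\[\sum_{\text{steps}}\varphi\le n/B^4.\]

There are at most $n$ steps. In each, $\Delta\Phi$ differs from its conditional mean by at most $B^2$. By Azuma's inequality, the sum of these differences is at least $-n/B$, except with probability $\exp(-n/(2B^6))$. At most $n/(Bw)+1$ steps are cut. Outside the two exceptional events, Lemma \ref{lem:drift} therefore shows that the final potential satisfies
\[\Phi\ge-3k\ell_1\Big(\frac nB+w\Big)-\frac n{B^2}-\frac nB\ge-\frac{4k\ell_1n}{B}\]
for large $n$.

On the other hand, if all $N$ walks have $J_n\le n$, then each score after $n'$ symbols is at most
\[2w-\varepsilon\delta n/2\le2w-5\ell_1n/B.\]
For large $n$ this gives $\Phi<-4k\ell_1n/B$. The walks are independent, so
\[\Pr[J_n\le n]^N\le2^{-n/B^6}+e^{-n/(2B^6)}\le e^{-n/B^7}.\]
Finally, $NB^7=B^{O(1)}\le\delta^{-a}$ for a constant $a$ that does not depend on $\delta\in(0,1/2]$. This proves Theorem \ref{thm:pair}. \hfill$\blacksquare$

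\subsection{Proof of Lemma \ref{lem:all}}

Now take $B=n$. By Lemma \ref{lem:regular}, all tuples with entries in $[0,Zn]$ are regular, except with probability $(Zn+1)^mn^{-12m}\le1/n$. Let $\mathcal H$ be the set of length $n$ prefixes of hosts with this property. Fix such a host, and let $g\ne h_1\ldots h_n$. We must show that $\Pr[J_n>n]\ge n^{-O(1)}$. Note that $\varphi=0$ always, and that only a final step can be cut.

Apply Lemma \ref{lem:step}(c) repeatedly, each time with all $Q_r$ equal to the current position of the clean walk from $0$. Stop after $\lceil8\ell_1/\theta\rceil$ steps, or earlier if the blocks run out. By monotonicity, a random walk is then at or beyond the clean walk with probability at least $p_0^{\lceil8\ell_1/\theta\rceil}=n^{-O(1)}$.

If the blocks have run out, ask also that the last $n-n'<w$ patiences be at least $2$. The walk then ends at or beyond the clean walk. That walk ends beyond $n$, because $g\ne h_1\ldots h_n$ forces a mismatch.

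Otherwise, the clean walk has excess at least $8\ell_1w$, and hence score at least $4\ell_1w$. Start $N$ walks from its current position. By Lemma \ref{lem:drift}, their final potential has mean at least $4k\ell_1w-3k\ell_1w\ge1$. The potential never exceeds $2kZn$, so it is positive with probability at least $1/(2kZn)$. In that event some walk has a positive score, and so has $J_{n'}>n'$. A single walk therefore has $J_{n'}>n'$ with probability at least $1/(2kZnN)$. If its remaining patiences are at least $2$, then $J_n>n$.

In both cases, the product of the probabilities is $n^{-O(1)}$. This proves Lemma \ref{lem:all}. \hfill$\blacksquare$

\end{document}
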